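\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}

\title[A Telescoping Proof of Safety for Barrier Certificates]{A Telescoping Proof of Safety for $k$-Inductive and Interpolation-Inspired Barrier Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Oumer, Murali and Zamani introduced interpolation-inspired barrier certificates and two $k$-inductive versions of them. These certificates bound the probability that a discrete-time system driven by i.i.d.\ noise ever enters an unsafe set.
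We derive the safety theorems from one elementary inequality for the time of the first unsafe visit, which telescopes.
The proof needs no martingale theory, no union bound and no value function.
For interpolation-inspired certificates and the first $k$-inductive version, it recovers the original theorems under the same hypotheses and replaces a sum in each bound by its largest term.
For the second version, we show by a counterexample that the original bound is false as stated, and we prove it with one index corrected.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A barrier certificate turns a question about all trajectories of a stochastic system into a few inequalities on one function.
Suppose that a nonnegative function is at most $\gamma$ on the initial states, is at least $1$ on the unsafe states, and does not grow in expectation. Then the system becomes unsafe with probability at most $\gamma$ \cite{PJP07}.
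Such a function can be hard to find within a fixed template. Anand, Murali, Trivedi and Zamani \cite{AMTZ22} therefore allowed it to grow by $c$ in one step, provided that it does not grow over $k$ steps.
Oumer, Murali and Zamani \cite{OMZ25} replaced it by a family $\Bb_0,\dots,\Bb_\ell$, in which the expected next value of $\Bb_{i+1}$ is at most $\alpha_i$ times the present value of $\Bb_i$.
They call this family an interpolation-inspired barrier certificate (IBC) when $\Bb_\ell$ does not grow in expectation. They also combine it with $k$-induction in two ways, named $k$-IBC v1 and $k$-IBC v2.

The main results of \cite{OMZ25} say that these certificates imply safety.
Write $a_t=\alpha_0\cdots\alpha_{t-1}$, with $a_0=1$. For a $k$-IBC v1, the probability of ever being unsafe is at most
\begin{equation}
\label{eq:old}
\gamma\Big(1+\sum_{t=1}^{\ell-1}a_t+k a_\ell\Big)+\frac{k(k-1)c}{2}
\end{equation}
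by \cite[Theorem 3.6]{OMZ25}. The case $k=1$, $c=0$ is the bound for IBCs \cite[Theorem 3.2]{OMZ25}.
The proof applies Markov's inequality at each of the first $\ell$ times and cuts the rest of the trajectory into $k$ subsampled processes. It then applies Ville's inequality to each of them and reassembles the pieces by Boole's inequality.

We follow instead the time $\tau$ of the \emph{first} unsafe visit.
The events $\{\tau=t\}$ are disjoint, so their probabilities add up exactly. Each is paid for by a drop in the expected value of the certificate over the trajectories that have not yet failed, and these drops telescope.

\vspace{0.5em}
\noindent\textbf{Contributions.}
All results concern discrete-time systems with i.i.d.\ noise and use the certificate conditions of \cite{OMZ25}.
\begin{enumerate}
\item We deduce Theorems 3.2, 3.4 and 3.6 of \cite{OMZ25}, each in a few lines, from a single inequality (Lemma~\ref{lem:key}). Its proof is one use of the independence of the noise.
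\item The same lines replace the parenthesis in \eqref{eq:old} by $\max\{a_0,\dots,a_{\ell-1},ka_\ell\}$ (Theorems~\ref{thm:ibc} and~\ref{thm:v1}).
\item We show that the bound for $k$-IBC v2 \cite[Theorem 3.8]{OMZ25} can fail (Example~\ref{ex:counter}), and we prove a corrected bound (Theorem~\ref{thm:v2}).
\end{enumerate}
The argument also removes a small gap. The drift conditions are assumed only at safe states, whereas the proofs in \cite{OMZ25} apply them along the whole trajectory. We apply them only before time $\tau$.

\vspace{0.5em}
\noindent\textbf{Related works.}
Telescoping a drift inequality up to a stopping time is a classical idea. It underlies Ville's inequality itself and the comparison theorem for Markov chains \cite[Theorem 14.2.2]{MT93}. Time-dependent rescaling of a certificate goes back at least to Kushner \cite[Chapter 3]{Kus67}. A weighted sum of first-passage probabilities like \eqref{eq:head} below also appears in runtime monitoring \cite{CWCOX26}.
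We claim no novelty for these devices. Our contribution is the observation that one $m$-step inequality covers all the drift conditions of \cite{OMZ25}. No result from the literature is used in our proofs.

Finite-horizon barrier bounds have also been proved without martingales, by induction on a dynamic programming recursion \cite{LL23,CLY25}.
The closest such work is that of Mazouz, Laurenti and Lahijanian \cite[Theorem 3]{MLL26}. They treat time-varying certificates and point out that Markov's and Boole's inequalities make interpolation-based bounds conservative.
Their induction would give another route to Theorem~\ref{thm:ibc}, after rescaling the functions and letting the horizon grow.
It relies on the recursion for the value function and on one-step conditions, and it does not treat the $k$-step conditions of Theorems~\ref{thm:kbc}--\ref{thm:v2}.

\vspace{0.5em}
\noindent\textbf{Organization.}
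Section~\ref{sec:prelims} fixes the setting and proves the basic inequality.
Section~\ref{sec:main} derives the safety theorems.
Section~\ref{sec:case} evaluates the new bounds on certificates reported in \cite{OMZ25}.

\section{Preliminaries}
\label{sec:prelims}

We write $\N=\{0,1,\dots\}$ and $\one_A$ for the indicator of $A$. Empty sums equal $0$ and empty products equal $1$.
Expectations of nonnegative functions take values in $[0,\infty]$. We never subtract them, so no integrability assumption is needed.

\subsection{Stochastic Dynamical System}

Let $\Xx\subseteq\R^n$ be a Borel state set, $\Xx_0\subseteq\Xx$ an initial set, and $\Xx_u\subseteq\Xx$ a Borel unsafe set. The state evolves by
\[
x(t+1)=f(x(t),w(t)),\qquad t\in\N,
\]
where the $w(t)$ are i.i.d.\ with values in a measurable space $\mathcal W$, and $f:\Xx\times\mathcal W\to\Xx$ is measurable.
As in \cite{OMZ25}, any convention for stopping at the boundary of $\Xx$ is built into $f$.
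For a Borel function $g\ge0$, let $\T^m g(x)$ be the expected value of $g$ after $m$ steps from $x$, and let $\T=\T^1$. In \cite{OMZ25} this is written $\E[g(f^m(x,w_m))\mid x]$.

Throughout, $x(0)=x_0$ is an arbitrary point of $\Xx_0$, and
\[
\tau=\inf\{t\in\N: x(t)\in\Xx_u\},\qquad p_t=\Pro\{\tau=t\},
\]
with $\inf\emptyset=\infty$. The safety probability is $1-\Pro\{\tau<\infty\}$, so our task is to bound $\Pro\{\tau<\infty\}=\sum_t p_t$ from above.

\subsection{Barrier Certificates}

Call a Borel function $\Bb:\Xx\to[0,\infty)$ \emph{admissible} if $\Bb\ge1$ on $\Xx_u$.
Given admissible functions $\Bb_0,\Bb_1,\dots$, one for each time, put
\[
b_t=\E\big[\Bb_t(x(t))\,\one_{\{\tau\ge t\}}\big].
\]
In particular, $b_0=\Bb_0(x_0)$.

\begin{lemma}
\label{lem:key}
Let $t\in\N$, $m\ge1$, $\alpha>0$ and $c\ge0$. If $\T^m\Bb_{t+m}\le\alpha\Bb_t+c$ on $\Xx\setminus\Xx_u$, then
\[
\alpha p_t+b_{t+m}\le\alpha b_t+c.
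\]
\end{lemma}

\begin{proof}
The state $x(t)$ and the event $\{\tau>t\}$ are independent of the noise from time $t$ on, and $x(t)\notin\Xx_u$ on this event. Since $\tau\ge t+m$ implies $\tau>t$,
\begin{align*}
b_{t+m}\le\E\big[\Bb_{t+m}(x(t+m))\one_{\{\tau>t\}}\big]
&=\E\big[\T^m\Bb_{t+m}(x(t))\one_{\{\tau>t\}}\big]\\
&\le\alpha\,\E\big[\Bb_t(x(t))\one_{\{\tau>t\}}\big]+c.
\end{align*}
Admissibility gives $\alpha p_t\le\alpha\,\E[\Bb_t(x(t))\one_{\{\tau=t\}}]$. Add the two inequalities.
\end{proof}

\section{Interpolation-Inspired and $k$-Inductive Barrier Certificates}
\label{sec:main}

The four definitions below are those of \cite{OMZ25}, in our notation.
In all of them, $\ell\ge0$ and $k\ge1$ are integers, $0\le\gamma\le1$, $c\ge0$, and the constants $\alpha_i,\beta_j,\lambda_i$ are positive. Recall that $a_t=\prod_{i<t}\alpha_i$.

\subsection{Interpolation-Inspired Barrier Certificate (IBC)}

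\begin{definition}[IBC]
Admissible functions $\Bb_0,\dots,\Bb_\ell$ form an IBC if
\begin{equation}
\label{eq:interp}
\Bb_0\le\gamma\ \text{ on }\Xx_0,\qquad
\T\Bb_{i+1}\le\alpha_i\Bb_i\ \text{ on }\Xx\setminus\Xx_u\quad(0\le i<\ell),
\end{equation}
and $\T\Bb_\ell\le\Bb_\ell$ on $\Xx\setminus\Xx_u$.
\end{definition}

\begin{theorem}[Safety from an IBC]
\label{thm:ibc}
If an IBC exists, then
\[
\Pro\{\tau<\infty\}\le\gamma\max\{a_0,\dots,a_\ell\}.
\]
\end{theorem}

This implies \cite[Theorem 3.2]{OMZ25}, which has $1+\sum_{t=1}^{\ell-1}a_t+a_\ell$ in place of the maximum.

\begin{proof}
For $t\ge\ell$, set $\Bb_t=\Bb_\ell$ and $\alpha_t=1$, so that $a_t=a_\ell$.
Lemma~\ref{lem:key} with $m=1$ and $c=0$, divided by $a_{t+1}=\alpha_ta_t$, reads
$p_t/a_t+b_{t+1}/a_{t+1}\le b_t/a_t$. Telescoping gives, for every $N\in\N$,
\begin{equation}
\label{eq:head}
\sum_{t<N}\frac{p_t}{a_t}+\frac{b_N}{a_N}\le b_0\le\gamma.
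\end{equation}
Hence $\sum_{t<N}p_t\le\gamma\max_t a_t$. Let $N\to\infty$.
\end{proof}

For $N\le\ell$, inequality \eqref{eq:head} uses only condition \eqref{eq:interp}.

\subsection{$k$-Inductive Barrier Certificates ($k$-BCs)}

\begin{definition}[$k$-BC]
Admissible functions $\Bb_0,\dots,\Bb_{k-1}$ form a $k$-BC if, for $0\le i<k$, we have $\T^i\Bb_i\le\lambda_i$ on $\Xx_0$ and $\T^k\Bb_i\le\Bb_i$ on $\Xx\setminus\Xx_u$.
\end{definition}

\begin{theorem}[{Safety from a $k$-BC \cite[Theorem 3.4]{OMZ25}}]
\label{thm:kbc}
If a $k$-BC exists, then $\Pro\{\tau<\infty\}\le\lambda_0+\dots+\lambda_{k-1}$.
\end{theorem}

\begin{proof}
Extend the family by $\Bb_{t+k}=\Bb_t$. Lemma~\ref{lem:key} with $m=k$, $\alpha=1$ and $c=0$ gives $p_t+b_{t+k}\le b_t$.
Thus $S_t=b_t+\dots+b_{t+k-1}$ satisfies $p_t+S_{t+1}\le S_t$, and telescoping from any time $s$ gives
\begin{equation}
\label{eq:tail}
\sum_{t\ge s}p_t\le b_s+\dots+b_{s+k-1}.
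\end{equation}
Take $s=0$ and use $b_i\le\T^i\Bb_i(x_0)\le\lambda_i$.
\end{proof}

Inequality \eqref{eq:tail} uses only that $\T^k\Bb_{t+k}\le\Bb_t$ on $\Xx\setminus\Xx_u$ for all $t\ge s$.

\subsection{Combining Interpolation and $k$-Induction}

Both combinations are handled by using \eqref{eq:head} up to time $\ell$ and \eqref{eq:tail} from time $\ell$ on.

\begin{definition}[$k$-IBC v1]
Admissible functions $\Bb_0,\dots,\Bb_\ell$ form a $k$-IBC v1 if they satisfy \eqref{eq:interp} and, on $\Xx\setminus\Xx_u$,
\[
\T\Bb_\ell\le\Bb_\ell+c,\qquad \T^k\Bb_\ell\le\Bb_\ell.
\]
\end{definition}

\begin{theorem}[Safety from a $k$-IBC v1]
\label{thm:v1}
If a $k$-IBC v1 exists, then
\[
\Pro\{\tau<\infty\}\le\gamma M+\frac{k(k-1)c}{2},
\qquad M=\max\{a_0,\dots,a_{\ell-1},ka_\ell\}.
\]
\end{theorem}

Every entry of this maximum is a summand in the parenthesis of \eqref{eq:old}, so the theorem implies \cite[Theorem 3.6]{OMZ25}.

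\begin{proof}
Set $\Bb_t=\Bb_\ell$ for $t\ge\ell$. Lemma~\ref{lem:key} with $m=\alpha=1$ gives $b_{t+1}\le b_t+c$ for $t\ge\ell$, so $b_{\ell+j}\le b_\ell+jc$.
By \eqref{eq:tail} with $s=\ell$, and then \eqref{eq:head} with $N=\ell$ multiplied by $M$,
\[
\sum_t p_t\le\sum_{t<\ell}p_t+kb_\ell+\frac{k(k-1)c}{2}\le\gamma M+\frac{k(k-1)c}{2}.\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:zero}
If $\gamma<1$, then $\Bb_0(x_0)<1$, so $x_0\notin\Xx_u$ and $p_0=0$.
If also $\ell\ge1$, the proofs therefore allow $a_0$ to be omitted from the maxima in Theorems~\ref{thm:ibc} and~\ref{thm:v1}.
\end{remark}

For the second combination, put $s_j=\max\{\ell-j-1,0\}$.
The number $\ell+j-s_j$ equals $2j+1$ for $j<\ell$ and $\ell+j$ otherwise. This lets us write the two conditions of \cite{OMZ25} that involve $\beta_j$ as one.

\begin{definition}[$k$-IBC v2]
\label{def:v2}
Admissible functions $\Bb_0,\dots,\Bb_{\ell+k-1}$ form a $k$-IBC v2 if they satisfy \eqref{eq:interp} and, on $\Xx\setminus\Xx_u$,
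\[
\T^{\ell+j-s_j}\Bb_{\ell+j}\le\beta_j\Bb_{s_j}\quad(1\le j<k),\qquad
\T^k\Bb_{\ell+j}\le\Bb_{\ell+j}\quad(0\le j<k).
\]
\end{definition}

\begin{theorem}[Safety from a $k$-IBC v2]
\label{thm:v2}
If a $k$-IBC v2 exists, then
\[
\Pro\{\tau<\infty\}\le\gamma\Big(\max\{a_0,\dots,a_\ell\}+\sum_{j=1}^{k-1}\beta_ja_{s_j}\Big).
\]
\end{theorem}

\begin{proof}
Extend the family by $\Bb_{t+k}=\Bb_t$ for $t\ge\ell$.
For $1\le j<k$, Lemma~\ref{lem:key} at time $s_j$ and \eqref{eq:head} with $N=s_j$ give $b_{\ell+j}\le\beta_jb_{s_j}\le\gamma\beta_ja_{s_j}$.
By \eqref{eq:tail} with $s=\ell$,
\[
\sum_tp_t\le\Big(\sum_{t<\ell}p_t+b_\ell\Big)+\gamma\sum_{j=1}^{k-1}\beta_ja_{s_j}.
\]
The parenthesis is at most $\gamma\max\{a_0,\dots,a_\ell\}$ by \eqref{eq:head} with $N=\ell$.
\end{proof}

The upper bound on $\Pro\{\tau<\infty\}$ stated in \cite[Theorem 3.8]{OMZ25} is
\begin{equation}
\label{eq:oldv2}
\gamma\Big(1+a_\ell+\sum_{t=1}^{\ell-1}a_t+\sum_{j=1}^{\ell-1}\beta_ja_{\ell-j}+\sum_{j=\ell}^{k-1}\beta_j\Big),
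\end{equation}
where only the indices $1\le j<k$ contribute.
Its proof estimates the expectation of $\Bb_{\ell-j-1}(x(\ell-j-1))$ by $\gamma a_{\ell-j}$, which contains one factor $\alpha_i$ too many.
Theorem~\ref{thm:v2} implies \eqref{eq:oldv2} with $a_{\ell-j}$ replaced by $a_{\ell-j-1}$. It therefore implies \eqref{eq:oldv2} itself when $\ell\le1$ or all $\alpha_i\ge1$.
In general, \eqref{eq:oldv2} is false.

\begin{example}
\label{ex:counter}
Let $\Xx=\N$, $f(x,w)=x+1$, $\Xx_0=\{0\}$ and $\Xx_u=\{3\}$.
Take $\ell=k=2$, $\gamma=\alpha_0=1/10$, $\alpha_1=1$, $\beta_1=10$, and
\[
\Bb_0(0)=\tfrac1{10},\quad \Bb_0(x)=10\ \ (x\ge1),\quad
\Bb_1=\one_{\{0,2,3\}},\quad \Bb_2=\Bb_3=\one_{\{1,3\}}.
\]
These functions are admissible and $\Bb_0(0)\le\gamma$. The remaining conditions of Definition~\ref{def:v2} hold at every $x\in\N$:
\begin{itemize}
\item $\Bb_1(x+1)\le\Bb_0(x)/10$, since $\Bb_1(1)=0$ and the right side is $1$ for $x\ge1$;
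\item $\Bb_2(x+1)\le\Bb_1(x)$, since the left side is nonzero only for $x=0,2$;
\item $\Bb_3(x+3)\le10\,\Bb_0(x)$, since the right side is at least $1$;
\item $\Bb_i(x+2)\le\Bb_i(x)$ for $i=2,3$, since the left side is nonzero only for $x=1$.
\end{itemize}
Expression \eqref{eq:oldv2} equals $\frac1{10}\big(1+\frac1{10}+\frac1{10}+1\big)=0.22$, yet $\tau=3$ surely.
\end{example}

\section{Case Studies}
\label{sec:case}

The certificate conditions are unchanged, so the new bounds apply to existing certificates without a new search.
Table~\ref{tab:compare} inserts constants reported in \cite{OMZ25} into Theorems~\ref{thm:ibc} and~\ref{thm:v1}, using Remark~\ref{rem:zero}.
We have not reverified those numerical certificates, and the table is conditional on their validity.
None of the numerical examples in \cite{OMZ25} relies on \eqref{eq:oldv2}.

\begin{table}[ht]
\centering
\small
\caption{Lower bounds on the safety probability from the same certificates.}
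\label{tab:compare}
\begin{tabular}{|l|l|c|c|c|c|c|}
\hline
System & Certificate & $\alpha_i$ & $\gamma$ & $c$ & \cite{OMZ25} & Here\\
\hline
1D linear & IBC, $\ell=1$ & $0.7$ & $0.506$ & -- & $0.141$ & $0.645$\\
1D linear & $k$-IBC v1, $\ell=k=2$ & $0.3$ & $0.408$ & $0.00156$ & $0.395$ & $0.876$\\
Lotka--Volterra & IBC, $\ell=1$ & $0.44$ & $0.1$ & -- & $0.856$ & $0.956$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Once trajectories are discarded after their first unsafe visit, every drift condition of \cite{OMZ25} becomes an instance of Lemma~\ref{lem:key}, and safety follows by telescoping.
This proves the theorems for IBCs and $k$-IBC v1 with sharper bounds, recovers the theorem for $k$-BCs, and corrects the one for $k$-IBC v2.

\end{document}
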